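# R-FedPD: The Price of Dual Drift in Federated Primal-Dual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under partial participation, the dual variables of inactive clients fall behind the global model. Sun, Shen and Tao call this *dual drift* and propose to repair it on the server. We determine what dual drift costs in Lipschitz convex-concave problems. With $C$ clients and $P$ sampled per round, the optimal number of rounds for duality gap $\epsilon$ is

$$\Theta\Big(\frac1\epsilon+\frac1P\min\Big\{\frac1{\epsilon^2},\frac{\sqrt C}{\epsilon}\Big\}\Big).$$

It is attained by *Replayed Federated Primal Dual* (R-FedPD), in which a returning client recomputes dual updates that it missed. No server-side correction can replace this step. With a fixed penalty and one local subproblem per activation, the complexity is $\tilde\Theta(\min\{\epsilon^{-2},\epsilon^{-1}\sqrt{C/P}\})$, however the server chooses the dual variables. In large populations the $\epsilon^{-2}$ barrier persists for adaptive penalties. Finally, stateless clients come within a factor $\epsilon^{-o(1)}$ of the optimum by solving $\epsilon^{-o(1)}$ subproblems each.

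## 1 Introduction

Federated primal-dual methods give each client a dual variable that pulls its local solution toward consensus. In a large network a client is rarely sampled, so its dual variable is usually out of date. Sun, Shen and Tao [1] identify this dual drift as a central weakness of these methods. Their A-FedPD updates inactive duals on the server, using the average of the active models, with the aim of imitating full participation. They suggest moving these virtual updates to the clients as future work.

This raises two questions. How close can partial participation come to full participation? And does it matter whether the missing updates are made by the server or by the clients?

Convex minimization cannot answer the second question. There, smoothing and server momentum give nearly optimal rates with no dual variables at all [14–16]. We therefore study saddle-point problems, which model robust, adversarial and constrained learning. For these, the location of the update changes the complexity by a polynomial factor.

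Our contributions are:

- We determine the minimax round complexity for all $C$, $P$ and $\epsilon$, up to absolute constants. Partial participation is free exactly when $P\gtrsim\min\{\sqrt C,1/\epsilon\}$.
- We prove that dual drift limits a whole family of algorithms. For methods with a fixed penalty and one local solve, the factor $\sqrt{C/P}$ is optimal up to logarithms, even with unlimited server memory and computation.
- We prove that in large populations, one solve per client gives no speedup from the cohort size, even with adaptive penalties.
- We show that a subpolynomial amount of replay suffices when penalties range over many scales.

## 2 Related Work

*Federated primal dual.* FedDyn [2], FedADMM [3], FedDR [4] and A-FedPD [1] solve one augmented Lagrangian subproblem per activation. In strongly convex minimization, randomized primal-dual methods pay a factor $\sqrt{C/P}$ for sampling [5, 6]. Frugal splittings of $C$ operators must store at least $C-1$ vectors [19]. That bound concerns memory, whereas ours allow unlimited memory.

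*Federated saddle-point problems.* ProxSkip [7] extends to variational inequalities under full participation [8]. Sadiev et al. [9] use one sampled resolvent per step under a similarity assumption. Novoselov et al. [10] give sharp rates for workers sharing a stochastic operator oracle. In our nonsmooth setting, stochastic mirror-prox [11] gives $O(\epsilon^{-2})$ rounds. Variance reduction permits batches of size $\sqrt C$ for Lipschitz operators [12, 13], but after smoothing it again gives $\epsilon^{-2}$. We know of no earlier $O(1/\epsilon)$ guarantee for our problem with $P\ll C$.

*Lower bounds.* Theorem 2 adapts the chains of Woodworth and Srebro [14], and all our lower bounds use their random-rotation technique (see also [15, 18]). Park and Ryu [17] treat a single resolvent with a fixed step. The games behind Theorems 3 and 4 are, to our knowledge, new.

*Algorithmic ingredients.* We use primal-dual extrapolation [24], attraction to a snapshot [12, 16], and random skipping [5, 7]. Recomputing large variables from a short history is familiar in streaming optimization [20]. Theorem 5 uses inexact proximal extragradient steps [21] and recursive regularization [22, 23].

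## 3 Methodology

| Symbol | Meaning |
|---|---|
| $C$ / $P$ | number of clients / cohort size |
| $\mathcal P^t$ / $T$ | cohort of round $t$ / number of rounds |
| $K$ | subproblems solved per activation |
| $\rho$ / $\gamma=1/\rho$ | penalty / proximal step |
| $\Pi_Z$ | projection onto $Z$ |

### 3.1 Preliminaries

**Setups.** Let $X,Y\subset\mathbb R^d$ be closed convex subsets of the unit ball containing $0$, and let $Z=X\times Y$. We solve

$$\min_{x\in X}\max_{y\in Y}\ \frac1C\sum_{i=1}^C f_i(x,y).$$

For $z=(x,y)$ and $z'=(x',y')$, put

$$\Psi_i(z,z')=f_i(x,y')-f_i(x',y),\qquad \operatorname{Gap}(z)=\max_{z'\in Z}\frac1C\sum_i\Psi_i(z,z').$$

An $\epsilon$-solution is a random $z\in Z$ with $\mathbb E\operatorname{Gap}(z)\le\epsilon$. For a family $u=(u_i)$, we write $\bar u$ for its mean. Inner products and squared norms of families are averaged over $i$.

### 3.2 The *Primal Dual* Family as an Oracle Model

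Let $A_i=\partial_xf_i\times\partial_y(-f_i)$. Given a model $\theta$ and a dual variable $\lambda_i$, the local subproblem is $0\in A_i(z)+\lambda_i+\rho(z-\theta)$. Its solution is

$$J_i^\gamma(q)=(I+\gamma A_i)^{-1}(q),\qquad q=\theta-\gamma\lambda_i.$$

We call one evaluation a *solve*, with *query* $q$. Put $Y_i^\gamma=(I-J_i^\gamma)/\gamma$. Since $Y_i^\gamma(q)\in A_i(J_i^\gamma(q))$,

$$\Psi_i(J_i^\gamma(q),z')\le\langle Y_i^\gamma(q),J_i^\gamma(q)-z'\rangle.\tag{1}$$

**Methods.** Each round draws an independent uniform cohort of $P$ clients. Each active client makes at most $K$ solves. Its queries and steps may be arbitrary randomized functions of all earlier rounds and of its own answers in this round. Queries have norm at most $D_0$, an arbitrary constant independent of $d$. The output is any function of the history.

With exact local solutions, the updates of [1–4] have $K=1$ and a fixed penalty. Replacing the A-FedPD correction by any other server-side rule for $\lambda_i$ stays in this class.

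### 3.3 R-FedPD Method

We define dual updates for every client and evaluate them only when the client is sampled.

**Algorithm 1 (R-FedPD).** Choose $T$ and $m\in[1,P]$. Set

$$\tau=\min\{C/P,T\},\quad s=\min\{1,m/\tau\},\quad\alpha=1/m,\quad\gamma=2\sqrt s,\quad\eta=\gamma/12.$$

All variables start at zero and keep their values unless updated. For $t=0,\dots,T-1$:

1. The server sets $h^t=(1-\alpha)g^t+\alpha\bar w^t$ and $\theta^t=\Pi_Z(\phi^t-\eta h^t)$.
2. For every $i$, define $a_i^t=(1-\alpha)u_i^t+\alpha w_i^t$ and $\hat u_i^t=Y_i^\gamma(\theta^t+\gamma a_i^t)$.
3. Each active client sends $\hat u_i^t-w_i^t$ and sets $w_i^{t+1}=\hat u_i^t$.
4. The server sets $\hat g^t=\bar w^t+\frac1P\sum_{i\in\mathcal P^t}(\hat u_i^t-w_i^t)$ and $\phi^{t+1}=\Pi_Z(\phi^t-\eta\hat g^t)$.
5. Independently, with probability $s$, the round is *marked*. In that case $g^{t+1}=\hat g^t$, and $u_i^{t+1}=\hat u_i^t$ for every $i$.

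The output is $\hat\theta=\frac1T\sum_t\theta^t$.

**Replay.** Client $i$ stores $u_i$ and $w_i$. While it is inactive, $w_i$ is constant and $u_i$ changes only in marked rounds. On its return it receives the models of those rounds and recovers $u_i^t$ exactly, with one solve per model. For $m=1$, the variable $u_i$ is unused and no replay is needed.

## 4 Theoretical Analysis

**Assumption 1 (Convex-concavity).** Each $f_i$ is convex in $x$ and concave in $y$ on $\mathbb R^d\times\mathbb R^d$.

**Assumption 2 (Lipschitz continuity).** Each $f_i$ is $1$-Lipschitz in each argument.

For Lipschitz constant $G$ and radius $D$, replace $\epsilon$ by $\epsilon/(GD)$. Throughout, $C\ge2$ and $\epsilon$ is below a small absolute constant. Lower bounds are worst-case and hold in sufficiently large dimension. Define

$$\mathcal T(m)=\frac1\epsilon+\min\Big\{\frac1{m\epsilon^2},\ \frac1\epsilon\sqrt{\frac C{Pm}}\Big\}.$$

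### 4.1 Optimal Round Complexity

**Theorem 1.** *Algorithm 1 satisfies*

$$\mathbb E\operatorname{Gap}(\hat\theta)\le\frac{24}T\max\Big\{1,\sqrt{\frac{\min\{C/P,T\}}m}\Big\}.$$

*Hence $O(\mathcal T(m))$ rounds suffice for an $\epsilon$-solution, with $K=1$ if $m=1$, and $K=O(m\log(P/\epsilon))$ in general.*

**Remark 1.1 (Generalization).** Suppose clients are drawn independently from a population and never return. Take $\tau=T$ and $w=0$. The same proof, with expectations in place of averages, bounds the *population* gap by $24\max\{1/T,1/\sqrt{PT}\}$ when $m=P$.

**Theorem 2.** *For every $K$, every method needs $\Omega(\mathcal T(P))$ rounds to find an $\epsilon$-solution.*

Thus R-FedPD with $m=P$ is minimax optimal up to an absolute constant.

### 4.2 The Price of Dual Drift

**Theorem 3.** *Suppose all penalties lie in an interval $[\rho,\chi\rho]$ fixed in advance. Then every method needs $\Omega(\mathcal T(\chi K^2\ell^2))$ rounds, where $\ell=\log(CK/\epsilon)$.*

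**Remark 3.1.** For $K=\chi=1$, Theorems 1 and 3 give the complexity $\min\{\epsilon^{-2},\epsilon^{-1}\sqrt{C/P}\}$ up to logarithms. At $C=\epsilon^{-2}$ and $P=\epsilon^{-1}$, every server-side alignment rule with a fixed penalty needs $\tilde\Omega(\epsilon^{-3/2})$ rounds. Replay needs $O(\epsilon^{-1})$.

**Theorem 4.** *If $C\ge P^2\epsilon^{-4}$, every method with $K=1$ needs $\Omega(\epsilon^{-2})$ rounds, even with adaptive, client-specific penalties.*

**Remark 4.1.** One client per round already achieves $O(\epsilon^{-2})$. So in this regime no minibatch proximal method with one solve per client has a parallel speedup. This is in contrast to convex minimization [15].

### 4.3 Short Replay

By Theorem 3, a polynomial speedup over $\mathcal T(1)$ needs many solves or a wide range of penalties. Algorithm 1 takes the first route. The second also works.

**Theorem 5.** *For some $\Lambda=\exp(O(\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}))$, there is a method with $K\le\Lambda$ that finds an $\epsilon$-solution in $\Lambda\,\mathcal T(P)$ rounds. Its clients keep no state and receive at most $\Lambda$ vectors per activation.*

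## 5 Conclusion

For convex-concave objectives, a cohort of size $\min\{\sqrt C,1/\epsilon\}$ is as good as the whole population. With a fixed penalty, reaching this rate requires returning clients to do extra work, because no prediction by the server can replace it. Client-side dual updates, suggested in [1] as a way to save storage, therefore also improve the round complexity.

## References

1. Y. Sun, L. Shen, D. Tao. A-FedPD: Aligning dual-drift is all federated primal-dual learning needs. NeurIPS, 2024.
2. D. Acar et al. Federated learning based on dynamic regularization. ICLR, 2021.
3. H. Wang, S. Marella, J. Anderson. FedADMM: A federated primal-dual algorithm allowing partial participation. CDC, 2022.
4. Q. Tran-Dinh et al. FedDR: Randomized Douglas-Rachford splitting algorithms for nonconvex federated composite optimization. NeurIPS, 2021.
5. L. Condat, P. Richtárik. RandProx: Primal-dual optimization algorithms with randomized proximal updates. ICLR, 2023.
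6. M. Grudzień, G. Malinovsky, P. Richtárik. Can 5th generation local training methods support client sampling? Yes! AISTATS,023.
7. K. Mishchenko et al. ProxSkip. ICML, 2022.
8. S. Zhang et al. Communication-efficient gradient descent-ascent methods for distributed variational inequalities. ICLR, 2024.
9. A. Sadiev, L. Condat, P. Richtárik. Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv:2405.14255.
10. K. Novoselov et al. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641.
11. A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems, 2011.
12. A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
13. D. Kovalev et al. Optimal algorithms for decentralized stochastic variational inequalities. NeurIPS, 2022.
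14. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
15. B. Woodworth et al. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.
16. Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. JMLR, 2018.
17. J. Park, E. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.
18. Y. Peng, Z. Tang, W. Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806.
19. Y. Malitsky, M. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. arXiv:2108.02897.
20. S. Assadi et al. Semi-streaming bipartite matching in fewer passes and optimal space. SODA, 2022.
21. M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Analysis, 1999.
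22. Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
23. L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. JMLR, 2024.
24. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. JMIV, 2011.

## Appendix

**Limitations.** We treat convex-concave objectives, not the nonconvex objectives of [1], and report no experiments. Solves are exact and reveal only their solutions. The dimension in Theorems 3 and 4 may be exponential in $KT$. Theorem 5 has large constants. For $K\ge2$, we do not determine the exact trade-off between $K$ and the number of rounds.

## A Proof of Theorem 1

### A.1 Important Lemma

The family $\hat u^t$ is determined before the cohort and the mark of round $t$ are drawn.

**Lemma 1.** *Let $b^0=0$. Suppose that, given the past, $b_i^{t+1}=\hat u_i^t$ with probability $p$, and $b_i^{t+1}=b_i^t$ otherwise. Put $\Sigma_b=\sum_{t<T}\mathbb E\|\hat u^t-b^t\|^2$. Then*

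$$\mathbb E\sup_{\|v\|\le\sqrt2}\sum_{t<T}\langle v-\hat u^t,\hat u^t-b^t\rangle\le3\min\{1/p,T\}-\tfrac14\Sigma_b.$$

*Proof.* Let $S=\sum_t(\hat u^t-b^t)$. The left side equals

$$\sqrt2\,\mathbb E\|S\|-\tfrac12\sum_t\mathbb E(\|\hat u^t\|^2-\|b^t\|^2)-\tfrac12\Sigma_b.$$

For $p>0$, the middle sum telescopes to $\mathbb E\|b^T\|^2/p$. It is also nonnegative for $p=0$. Cauchy–Schwarz therefore gives the bound $\sqrt{2T\Sigma_b}-\Sigma_b/2\le2T-\Sigma_b/4$.

For $p>0$, write $S=b^T/p-M$. Here $M$ is a sum of martingale differences with $\mathbb E\|M\|^2\le\Sigma_b/p$. Since $\sqrt2r-r^2/2\le1$, the left side is also at most $1/p+\sqrt{2\Sigma_b/p}-\Sigma_b/2\le3/p-\Sigma_b/4$. ∎

### A.2 Proof

Let $z_i^t=J_i^\gamma(\theta^t+\gamma a_i^t)$, so that $\theta^t-z_i^t=\gamma(\hat u_i^t-a_i^t)$. Let $U^t$ be the mean of $\hat u^t$. Each $\Psi_i(\cdot,z')$ is convex and $\sqrt2$-Lipschitz, so

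$$T\Psi_i(\hat\theta,z')\le\sum_t\Psi_i(z_i^t,z')+\sqrt2\Big\|\sum_t(\theta^t-z_i^t)\Big\|.$$

Averaging over $i$ and using (1),

$$T\operatorname{Gap}(\hat\theta)\le\sup_{z'\in Z}\sum_t\langle U^t,\theta^t-z'\rangle+\gamma\sup_{\|v\|\le\sqrt2}\sum_t\langle v-\hat u^t,\hat u^t-a^t\rangle.\tag{2}$$

**Dual term.** Put $\Sigma=(1-\alpha)\Sigma_u+\alpha\Sigma_w$. Apply Lemma 1 to $u$ with $p=s$, and to $w$ with $p=P/C$. Since $\alpha\tau\le1/s$, the last term of (2) has expectation at most $6\gamma/s-\gamma\Sigma/4$.

**Primal term.** The noise $n^t=\hat g^t-U^t$ is conditionally centered, and

$$\sum_t\mathbb E\|n^t\|^2\le\Sigma_w/P\le\Sigma.$$

Let $e^t=g^t-\bar u^t$. Then $e^0=0$, and $e^{t+1}$ equals $n^t$ with probability $s$ and $e^t$ otherwise. Telescoping gives $\sum_t\mathbb E\|e^t\|^2\le\Sigma$. Since

$$\hat g^t-h^t=n^t+(U^t-\bar a^t)-(1-\alpha)e^t,$$

we obtain $\sum_t\mathbb E\|\hat g^t-h^t\|^2\le\Sigma+2\Sigma+2\Sigma$.

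The optimality conditions of the two projections give, for $z'\in Z$,

$$2\eta\langle\hat g^t,\theta^t-z'\rangle\le\|\phi^t-z'\|^2-\|\phi^{t+1}-z'\|^2+\eta^2\|\hat g^t-h^t\|^2.$$

Moreover, $\mathbb E\sup_{z'}\sum_t\langle n^t,z'-\theta^t\rangle\le\sqrt{2\Sigma}\le1/\eta+\eta\Sigma/2$. So the first term of (2) has expectation at most $2/\eta+3\eta\Sigma$.

With $\eta=\gamma/12$, the terms in $\Sigma$ cancel. What remains is $24/\gamma+6\gamma/s=24/\sqrt s$, as claimed.

**Replay length.** Let $N$ count the marked rounds a client has missed since its last activation.

- If $\tau=C/P$, scanning backward in time gives $\Pr(N\ge k)\le(m/(m+1))^k\le2^{-k/m}$.
- If $\tau=T$, then $N$ is dominated by a binomial variable of mean at most $m$, so $\mathbb E2^{N/m}\le e$.

Thus, with probability $1-\epsilon/8$, all $PT$ activations need $O(m\log(P/\epsilon))$ solves. Otherwise we stop and output $0$, whose gap is at most $4$. Running with target $\epsilon/2$ completes the proof. ∎

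## B Proofs of the Lower Bounds

### B.1 Preliminaries

Each instance uses finitely many uniformly random orthonormal directions. We compare the true run with a *truncated run*, in which each solve uses a loss involving only some directions. Which directions it involves depends only on the cohorts and the position of the solve. We may assume every active client makes exactly $K$ solves.

A direction is *hidden* from a query, or from the output, if no answer available at that moment used it. Condition on the cohorts, the random seed and all other directions. The query is then fixed, while the hidden direction is uniform on a sphere whose dimension grows with $d$. By Chebyshev's inequality and a union bound, for any $\delta>0$ and all large $d$, the following holds with probability at least $0.9$:

> **(H)** Both blocks of every query, and of the output, have inner product at most $\delta$ in absolute value with every direction hidden from them.

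We check that under (H) every truncated answer is also the true answer. The two runs then coincide by induction. A lower bound on the expected gap over random directions gives the same bound for some fixed directions.

Two of our losses are values of zero-sum games. By Danskin's theorem, their subgradients are the subgradients of the payoff at equilibria. Truncation will forbid some strategies. So a truncated answer is correct whenever its certifying equilibrium remains an equilibrium of the full game.

When clients are paired, a leftover client has loss zero. This changes the gap by a factor of at least $2/3$.

### B.2 Important Lemmas

**The tournament game.** Let $E$ project onto half of the coordinates. Take orthonormal $v_1,\dots,v_n\in\ker E$, and set $c=1/(3\sqrt n)$ and $\delta=c5^{-n}/4$. Strategies are ordered $0<1<\dots<n<\infty$ and have costs

$$b_0(x)=3c-\|Ex\|,\qquad b_l(x)=\langle v_l,x\rangle+5^l\delta,\qquad b_\infty(x)=0.$$

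The player with the smaller strategy wins $c$, and equal strategies tie:

$$\Gamma(x,y)=\max_\pi\min_{\pi'}\ \mathbb E_{l\sim\pi,\,l'\sim\pi'}\big[c\operatorname{sgn}(l'-l)-b_l(x)+b_{l'}(y)\big].$$

By the minimax theorem, $\Gamma$ satisfies Assumptions 1 and 2, and $\Gamma(x,y)=-\Gamma(y,x)$. Let $\Gamma_j$ be the game without strategies $j+1,\dots,n$.

The point $x^*=3c\sum_lv_l$ has norm one, and every finite strategy costs at least $3c$ there. Playing $n$ shows $\Gamma(x,x^*)\ge c-b_n(x)$. By antisymmetry, on the unit balls,

$$|\langle v_n,x\rangle|,\ |\langle v_n,y\rangle|\le\delta\quad\Longrightarrow\quad\operatorname{Gap}_\Gamma(x,y)\ge c.\tag{3}$$

**Lemma 2.** *Let $1\le j<n$ and $\zeta\in\operatorname{range}E$. Suppose (H) holds for a query $q$ and $v_j,\dots,v_n$. Then $\Gamma_j+\langle\zeta,x-y\rangle$ and $\Gamma+\langle\zeta,x-y\rangle$ give the same answer with step $\gamma$, provided that either*

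*(a) $\gamma\le c$, or*

*(b) $\zeta=\pm5e$ for a unit vector $e$, and (H) also holds for $q$ and $e$.*

*Proof.* Let $(x,y)$ be the truncated answer, certified by $(\pi,\pi')$. Then

$$x=q_x+\gamma\Big(\sum_{l=1}^j\pi_lv_l-\pi_0\omega-\zeta\Big),\qquad\omega\in\operatorname{range}E,\quad\|\omega\|\le1,$$

and likewise for $y$ and $\pi'$. Define the first player's scores

$$S_l=c\,\mathbb E_{l'\sim\pi'}\operatorname{sgn}(l'-l)-b_l(x),$$

and define $S_l'$ symmetrically. By symmetry, it suffices to prove $S_l\le\max\{S_0,S_j,S_\infty\}$ for $j<l\le n$. Put $\delta_j=(5^j+1)\delta$. Note that $b_l(x)\ge(5^l-1)\delta\ge2\delta_j$.

If $\gamma>c$, we are in case (b), and $\|Ex\|\ge|\langle e,x\rangle|\ge4\gamma-\delta>3c$. Thus $b_0(x)<0$ and $S_0\ge S_l$.

Now let $\gamma\le c$. If $\pi'_\infty=0$, then $S_l\le-c=S_\infty$. Otherwise $\infty$ is a best reply for the second player, so

$$0\ge S_j'-S_\infty'=c(\pi_j+\pi_\infty)-b_j(y).$$

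Consequently,

$$b_j(x)\le\delta_j+c\pi_j\le\delta_j+b_j(y)\le2\delta_j+c\pi_j'.$$

Hence $S_j-S_l=c\pi_j'+b_l(x)-b_j(x)\ge0$. ∎

**The relay game.** Take orthonormal $e_1,\dots,e_n,v$, and write $x_l=\langle e_l,x\rangle$ and $y_l=\langle e_l,y\rangle$. Set

$$b=4\epsilon,\qquad\sigma^2=\frac1{2n},\qquad\vartheta=\frac b{8n},\qquad\delta=\frac\vartheta2,\qquad k=\lceil\log_4(16n)\rceil.$$

With $p_0=1$, define

$$\Phi(x,y)=\max_{\pi\in[0,1]^n}\min_{p\in[0,1]^n}\Big\{\sum_{l=1}^n\big[\pi_l(\sigma x_l+bp_{l-1}-bp_l-\vartheta)+p_l(\sigma y_l+\vartheta)\big]+bp_n\langle v,y\rangle\Big\}.$$

This also satisfies Assumptions 1 and 2. Let $\Phi_j$ impose $\pi_l=p_l=0$ for $l>j$. For $j<n$, it does not involve $v$.

**Lemma 3.** *Let $k\le j<n$ and $\gamma\ge16\epsilon n$. If (H) holds for $q$ and $e_{j-k+1},\dots,e_n,v$, then $\Phi_j$ and $\Phi$ give the same answer.*

*Proof.* The truncated answer has

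$$x_l=\langle e_l,q_x\rangle-\gamma\sigma\pi_l,\qquad y_l=\langle e_l,q_y\rangle+\gamma\sigma p_l.$$

Consider $j-k<l\le j$. If $\pi_l>0$, its payoff coefficient is nonnegative, which gives $\gamma\sigma^2\pi_l\le bp_{l-1}$. If $p_l>0$, its coefficient $\sigma y_l+\vartheta-b\pi_l+b\pi_{l+1}$ is nonpositive, which gives $\gamma\sigma^2p_l\le b\pi_l$.

Since $\gamma\sigma^2\ge2b$, we obtain $p_l\le p_{l-1}/4$. Thus $bp_j\le b4^{-k}\le\vartheta/2$.

For $l>j$, the coefficient of $\pi_l$ in the full game is therefore at most $\delta+\vartheta/2-\vartheta=0$. The coefficient of $p_l$ is at least $\vartheta-2\delta=0$. Neither player gains from the additional coordinates. ∎

### B.3 Proof of Theorem 2

Fix an integer $1\le M\le\min\{C/2,(30\epsilon)^{-2}\}$. Put $n=\lfloor1/(30\epsilon\sqrt M)\rfloor$ and $h=1/\sqrt{Mn}$. Form $2M$ groups of $\lfloor C/(2M)\rfloor$ clients, indexed by a chain $a\le M$ and a parity $r$. Any remaining clients have loss zero.

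Write $x_{a,l}=\langle v_{a,l},x\rangle$ for $1\le l\le n$, and $x_{a,0}=h$. Group $(a,r)$ has the $1$-Lipschitz loss

$$\frac1{\sqrt{2n}}\sum_{l\equiv r\ (\mathrm{mod}\ 2)}\big(|x_{a,l}-x_{a,l-1}|-3\delta\big)_+,\qquad\delta=\frac h{8n}.$$

Every loss vanishes at the unit vector $h\sum_{a,l}v_{a,l}$.

In the $j$-th round in which chain $a$ has an active client, keep only its terms with $l\le j$. Terms of equal parity use disjoint directions. So the terms dropped from a client's loss involve only directions hidden from that client throughout the round. Under (H), they vanish near its answers, and the truncation is valid.

Suppose $T<n$ or $PT\le Mn/2$. Then $v_{a,n}$ is hidden from the output for at least $M/2$ chains. Each group has weight at least $1/(4M)$, so the triangle inequality gives

$$\operatorname{Gap}\ge\frac M2\cdot\frac{h-(3n+1)\delta}{4M\sqrt{2n}}\ge\frac1{23n\sqrt M}\ge\frac{30}{23}\epsilon.$$

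This has probability at least $0.9$, so the expected gap exceeds $\epsilon$. Taking $M=1$ gives $T=\Omega(1/\epsilon)$. Taking the largest admissible $M$ gives $PT=\Omega(\min\{\sqrt C/\epsilon,\epsilon^{-2}\})$. ∎

### B.4 Proof of Theorem 3

Consider a successful method whose steps lie in $[\gamma/\chi,\gamma]$. We may assume $1\le T\le\epsilon^{-2}$.

**Small steps slow the model.** Give every client $\beta\Gamma$, with $n=KT+1$ and $\beta=\min\{1,c/\gamma\}$. Answer the $r$-th solve of round $t=0,1,\dots$ using $\beta\Gamma_{tK+r}$. Lemma 2(a) validates the truncation. By (3), $0.9\beta c\le\epsilon$, so

$$KT=\Omega\big(\min\{\epsilon^{-2},(\gamma\epsilon)^{-1}\}\big).\tag{4}$$

**Large steps slow the duals.** The number $N$ of activations of a client satisfies $\mathbb E2^N\le e^{TP/C}$. Pair the clients. With probability at least $0.9$, every pair makes at most

$$H=2K\big(2TP/C+\log_2(10C)\big)$$

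solves. Choose $n=O(H\log H)$ with $n>Hk$, where $k=\lceil\log_4(16n)\rceil$.

Give each pair its own directions $e_1,\dots,e_n$, and let all pairs share $v$. One member has loss $\Phi$. The other has the same loss with every $e_l$ negated. Order the pair's solves consistently with time, and answer the $r$-th using the truncation at $j=rk$. If $\gamma/\chi\ge16\epsilon n$, Lemma 3 applies, and $v$ remains hidden from the output $(x,y)$.

Let $F$ be the pair's average loss. Convexity and the choice $\pi=\mathbf1$ give

$$F(x,v)\ge\Phi(0,v)\ge b-n\vartheta.$$

The choice $p=\mathbf1$ in both games gives $F(0,y)\le n\vartheta+b\delta$. Thus the overall gap is at least $b/3$ with probability at least $0.8$, and its expectation exceeds $\epsilon$.

A successful method therefore has $\gamma<16\chi\epsilon n$. Since $n=O(K\ell^2(1+TP/C))$, inequality (4) yields

$$\chi K^2\ell^2\,T(1+TP/C)=\Omega(\epsilon^{-2}).$$

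The cases $TP\le C$ and $TP>C$ give the two terms of the minimum in $\mathcal T(\chi K^2\ell^2)$. Theorem 2 supplies the term $1/\epsilon$. ∎

### B.5 Proof of Theorem 4

Assume $T\le\epsilon^{-2}/4$, and take $n=T+1$. Give each pair its own random direction $e\in\operatorname{range}E$, independent of the $v_l$, and the losses

$$\tfrac16\big[\Gamma(x,y)\pm5\langle e,x-y\rangle\big].$$

The probability that some pair is active in two different rounds is at most $(PT)^2/C<0.1$. Otherwise, since $K=1$, each client's direction $e$ is hidden from its query.

In round $t=0,1,\dots$, replace $\Gamma$ by $\Gamma_{t+1}$. Lemma 2(b) validates this for every step size. The linear terms cancel within each pair, so (3) gives expected gap at least $0.8c/9$. As $c=1/(3\sqrt{T+1})$, we need $T=\Omega(\epsilon^{-2})$. ∎

## C Proof of Theorem 5

### C.1 Preliminaries

Add a client $0$, simulated by the server, with $J_0^\gamma=\Pi_Z$. Give it weight $1/2$, and give each real client weight $1/(2C)$. In this section, means, norms and variances use these weights. A *batch of size $N$* takes $\lceil N/P\rceil$ rounds. It estimates $\bar u$ without bias and with variance at most $\operatorname{Var}(u)/N$.

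A *$\kappa$-system* is a map $R(z)=\bar B(z)+\mu z+r$, with $\mu>0$, such that

$$\langle B_i(z)-B_i(z'),z-z'\rangle\ge\gamma\|B_i(z)-B_i(z')\|^2,\qquad\gamma=\frac1{\kappa\mu}.$$

It is $\mu$-strongly monotone and $(\kappa+1)\mu$-Lipschitz, so it has a unique root $z^*$. Put $u^*=B(z^*)$ and $\sigma^2=\operatorname{Var}(u^*)$. Expanding $\langle R(z),z-z^*\rangle$ gives

$$\mu^2\|z-z^*\|^2+\frac{\|B(z)-u^*\|^2}\kappa\le\|R(z)\|^2,\qquad\|B(z)-u^*\|^2\le\frac\kappa4\|R(z)\|^2.\tag{5}$$

Fix integers $k\ge6$ and $J\ge1$, and put $L=1+\lceil\log_2k^{2J}\rceil$. A *level-$j$ solver* takes a $k^{2j}$-system, a start $z_0$, and $N\ge k^{2j}$. It returns $\hat z$ with

$$\mathbb E\|R(\hat z)\|^2\le\sigma^2/N+4^{-L}\|R(z_0)\|^2.\tag{6}$$

### C.2 Important Lemmas

**Lemma 4.** *There is a level-$0$ solver using $2L+2$ batches of size $4N$.*

*Proof.* Iterate $z\leftarrow z-\hat R(z)/(2\mu)$, where $\hat R$ is the batch estimate. For $\kappa=1$, the exact iteration is a $1/2$-contraction. With $V=\mu^2\|z-z^*\|^2$, we have $\operatorname{Var}B(z)\le2\sigma^2+2V$. Hence $\mathbb EV^+\le V/2+\sigma^2/(8N)$. Finally, $\|R(z)\|^2\le4V$. ∎

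**Lemma 5.** *Let $\kappa=k^{2j}\le N$, where $1\le j\le J$, and put $N'=200L^2N/k$. Using $8(k+1)L$ calls to a level-$(j-1)$ solver with parameter $N'$, and as many batches of size $N'$, one can find $z$ with*

$$\mu^2\mathbb E\|z-z^*\|^2\le e^{-4L}\|R(z_0)\|^2+\frac{\sigma^2}{20L^2N}.$$

*Proof.* Start from $(z,u)=(z_0,B(z_0))$. In each step, define $B_i'(\xi)$ as the unique solution $p$ of

$$p=B_i\big(\xi-k\gamma(p-u_i)\big),\tag{7}$$

and put $R'(\xi)=\bar B'(\xi)+\mu\xi+r+k\mu(\xi-z)$. Each $B_i'$ is $(k+1)\gamma$-cocoercive, so $R'$ is a $\kappa/k^2$-system. Run the inner solver from $z$ to obtain $\tilde z$. With a fresh batch, set

$$u^+=B'(\tilde z),\qquad z^+=\tilde z-\frac{\hat R'(\tilde z)}{(k+1)\mu}.$$

Write $a=z-z^*$, $w=u-u^*$, $w^+=u^+-u^*$, $e=R'(\tilde z)/((k+1)\mu)$ and $a^\circ=\tilde z-e-z^*$. Then $\bar w^+=-\mu a^\circ-k\mu(a^\circ-a)$. Cocoercivity in (7), followed by Young's inequality, gives

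$$(k+2)\gamma\|w^+\|^2-k\gamma\|w\|^2\le2\langle\bar w^+,a^\circ+e\rangle\le k\mu\|a\|^2-(k+1)\mu\big(\|a^\circ\|^2-\|e\|^2\big).$$

Put $V=\mu^2\|a\|^2+\|w\|^2/\kappa$ and $V^\circ=\mu^2\|a^\circ\|^2+\|w^+\|^2/\kappa$. For any $\tilde z$, we have shown

$$V^\circ\le\frac k{k+1}V+\frac{\|R'(\tilde z)\|^2}{(k+1)^2}.\tag{8}$$

Applied at the exact root of $R'$, this bounds the variance of $B'$ there by $2\sigma^2+2\kappa V$.

Equation (7) also gives $\|B'(z)-u^*\|\le\|a\|/((k+1)\gamma)+\|w\|$. Hence

$$\|R'(z)\|\le\Big(\frac\kappa{k+1}+\sqrt\kappa+1\Big)\sqrt V\le\kappa\sqrt V.$$

By (6), $\mathbb E\|R'(\tilde z)\|^2\le(2\sigma^2+2\kappa V)/N'+V$.

The fresh batch adds at most $(2\sigma^2+2\kappa V^\circ)/((k+1)^2N')$ to $V^\circ$ in expectation. Combining these bounds with (8) and $2\kappa/N'\le k/100$,

$$\mathbb EV^+\le\Big(1-\frac1{2(k+1)}\Big)V+\frac{5\sigma^2}{(k+1)^2N'}.$$

Initially $V\le\|R(z_0)\|^2$ by (5). Iterating proves the lemma. ∎

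**Lemma 6.** *Applying Lemma 5 $L$ times gives a level-$j$ solver.*

*Proof.* Put $R_0=R$ and $\mu_l=2^l\mu$. For $l=0,\dots,L-1$, apply Lemma 5 to $R_l$, starting from the previous output, or from $z_0$ when $l=0$. Call the result $\hat z_l$, and set

$$R_{l+1}(z)=R_l(z)+\mu_l(z-\hat z_l).$$

Each $R_l$ is a $\kappa$-system with modulus $\mu_l$. Let $z_l^*$ be its root, and put $e_l=\mu_l\|\hat z_l-z_l^*\|$.

Monotonicity of $R_l$ gives

$$\|z_{l+1}^*-z_l^*\|^2+\|z_{l+1}^*-\hat z_l\|^2\le\|z_l^*-\hat z_l\|^2.$$

Since $R(z_l^*)=-\sum_{i<l}\mu_i(z_l^*-\hat z_i)$, it follows that $\|R(z_{l+1}^*)-R(z_l^*)\|\le2e_l$. Using also $(\kappa+1)\mu\le2\mu_{L-1}$, we get

$$\|R(z_l^*)\|\le2\sum_{i<l}e_i,\qquad\|R(\hat z_{L-1})\|\le2\sum_{i<L}e_i.\tag{9}$$

Let $Q$ be the right side of (6) divided by $4L^2$. We prove $\mathbb Ee_l^2\le Q$ by induction.

By (5) and (9), $\mathbb E\operatorname{Var}B(z_l^*)\le2\sigma^2+2\kappa L^2Q$. The noise term of Lemma 5 is therefore at most $Q/2$. Its initial term is at most $4L^24^Le^{-4L}Q$ for $l=0$. For $l\ge1$, it is at most $(\kappa+1)^2e^{-4L}Q$, because $R_l(\hat z_{l-1})=R_{l-1}(\hat z_{l-1})$. Both bounds are at most $Q/2$.

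This completes the induction, and (9) gives (6). ∎

### C.3 Proof

**Accuracy.** Choose

$$k=\big\lceil\exp\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}\,\big\rceil,\qquad J=\lceil\log_k(1/\epsilon)\rceil.$$

Run the level-$J$ solver from $0$, with $\mu=\gamma=k^{-J}$, $B_i=Y_i^\gamma$, $r=0$ and $N=k^{2J}$.

At any $z$, let $p=\Pi_Zz$ and $\nu=B_0(z)$, and let $U$ be the average of $B_i(z)$ over real clients. Then $\nu$ is normal to $Z$ at $p$, and

$$2R(z)=U+(1+2\mu\gamma)\nu+2\mu p.$$

Real clients have $\|B_i\|\le\sqrt2$. Taking the inner product with $\nu$ gives $\|\nu\|\le2\|R(z)\|+\sqrt2$. In particular $\sigma^2\le2$, and (6) gives $\mathbb E\|R(\hat z)\|=O(\epsilon)$.

Each local solution lies within $\gamma(\|\nu\|+\sqrt2)$ of $p$. By (1), Lipschitz continuity and normality of $\nu$,

$$\operatorname{Gap}(p)\le\sup_{z'\in Z}\langle U,p-z'\rangle+2\sqrt2\,\gamma(\|\nu\|+\sqrt2)=O(\|R(z)\|+\epsilon).$$

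So $\Pi_Z\hat z$ has expected gap $O(\epsilon)$.

**Rounds for large populations.** Level $j$ makes at most $10kL^2$ inner calls and as many batches, all with parameter $200L^2N/k$. By induction it uses at most

$$W^{j+1}(k^j+N/P),\qquad W=4000L^4,\tag{10}$$

rounds. At level $J$, this is at most $W^{J+1}k^2(\epsilon^{-1}+P^{-1}\epsilon^{-2})$.

**Rounds for small populations.** Suppose $C<\epsilon^{-2}$, and choose $h<J$ with $k^{2h}\le C<k^{2h+2}$. The server can compute a mean exactly by waiting until every client has appeared. After $t$ rounds, the probability that this has not happened is at most $Ce^{-tP/C}$. Thus $O(LC/P)$ rounds suffice for each of our polynomially many exact means, except with total probability $\epsilon$. On failure, output $0$.

We replace the level-$h$ solver as follows. At the current point $z$, compute $\bar B(z)$ exactly, and use the maps

$$B_i(\cdot)-B_i(z)+\bar B(z).$$

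They define the same $R$. By (5), their variance at the root is at most $k^{2h}\|R(z)\|^2/4$. The original level-$h$ solver with $N=k^{2h}$ therefore halves $\mathbb E\|R\|^2$. Repeating $2L$ times gives (6) for every $N$.

Above level $h$, replace all batches by exact means. By (10), the total number of rounds is

$$O(L^2)\,W^{J+1}k^{J-h}(k^h+C/P)\le O(L^2)\,W^{J+1}k^2\,\frac{1+\sqrt C/P}\epsilon.$$

**Replay.** Every map used has the form $B_i(z)=b_i+Y_i^\beta(z+a_i)$. For such a map, (7) has the explicit solution

$$B_i'(z)=b_i+Y_i^{\beta+k\gamma}\big(z+a_i+k\gamma(u_i-b_i)\big),$$

which has the same form and costs one solve.

At any time, each level has at most one unfinished run of Lemma 5. Given the higher levels, its current dual variable is determined by its start and its at most $8(k+1)L$ points $\tilde z$. The histories of completed inner calls are not needed.

The server sends these points and their parameters, together with at most one snapshot and its mean. A client with no stored state processes them from the top level down, using $O(JkL)$ solves.

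Both $JkL$ and $L^2W^{J+1}k^2$ are at most $\exp(O(\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}))$. Rescaling $\epsilon$ by a constant completes the proof. ∎
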